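# Probe Width: Output-Sensitive Evaluation of Functional Aggregate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo Khamis, Ngo and Rudra evaluate a functional aggregate query (FAQ) $\varphi$ in time $\tilde O(N^{\mathsf{faqw}(\varphi)}+\|\varphi\|)$. We replace $\mathsf{faqw}$ by a new parameter, the *probe width* $\mathsf{prw}(\varphi,\theta)$. Let OUT be the number of answers of the conjunctive query underlying $\varphi$. Every fixed FAQ, with any mixture of semiring and product aggregates, can be evaluated in time $\tilde O(N^{\mathsf{prw}(\varphi,\theta)+\epsilon}+\mathrm{OUT})$ when $\mathrm{OUT}\le N^\theta$.

Probe width never exceeds $\mathsf{faqw}$. Over a single semiring, it exceeds neither the sharp submodular width nor the exponent obtained by applying Hu's output-optimal acyclic algorithm to a tree decomposition. It can be strictly below the sharp submodular width even without free variables.

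For a $k$-clique with a free pendant variable at each vertex, our exponent is optimal for semiring circuits, up to $\epsilon$, at every output size. At $\mathrm{OUT}=N^{k/2}$ it is $(k+1)/2$, where the earlier bounds just named give at least $3k/4$.

## 1 Introduction

### 1.1 Motivating examples

The InsideOut algorithm [1] fixes one variable ordering and pays for its largest possible intermediate result. The following queries can all be evaluated faster than that.

**Example 1.1** (Cliques grouped by labels). Suppose each vertex of a graph carries several labels. For every tuple of labels, we want the total weight of the $k$-cliques carrying it:
$$\varphi(a_1,\dots,a_k)=\sum_{y_1,\dots,y_k}\ \prod_{i<j}\psi_{ij}(y_i,y_j)\prod_i\psi_i(y_i,a_i).$$
The FAQ-width is $k$. We show that the exponent for semiring circuits is that of $N^{k/2}\mathrm{OUT}^{1/k}+N\cdot\mathrm{OUT}^{1-1/k}$, and we attain it by an algorithm.

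**Example 1.2** (Two aggregates). Over $\mathbb R_+$, the query
$$\varphi(a_1,\dots,a_k)=\sum_y\max_z\ \psi_0(y,z)\prod_i\psi_i(z,a_i)$$
has FAQ-width $k+1$. Our bound is $N^{1+\epsilon}\cdot\mathrm{OUT}$ for nonempty outputs.

**Example 1.3** (Counting a pattern). Take a path and add several common neighbors of its endpoints. Specialized algorithms count the colored copies of this pattern in submodular-width time [6]. For suitable sizes the general #PANDA bound [3] is larger, and our general algorithm beats it.

### 1.2 The FAQ problem

Let $\mathcal H=(V,\mathcal E)$ be a multi-hypergraph on $V=[n]$ in which every vertex lies in a hyperedge. Let $F=[f]$ be the set of free variables. An FAQ is an expression
$$\varphi(\mathbf x_F)=\bigoplus\nolimits^{(f+1)}_{x_{f+1}}\cdots\bigoplus\nolimits^{(n)}_{x_n}\ \bigotimes_{S\in\mathcal E}\psi_S(\mathbf x_S)$$
over nonempty finite domains. Each $\oplus^{(i)}$ is either $\otimes$ (a *product aggregate*) or forms a commutative semiring with $\otimes$ (a *semiring aggregate*). The semirings share $\mathbf 0$ and $\mathbf 1$. In a *single-semiring* query, all bound variables have the same semiring aggregate. An aggregate is *idempotent* if $a\oplus a=a$ for all $a$.

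### 1.3 Input and output representation

Factors are given as lists of their nonzero entries, and $N\ge2$ bounds the length of each list. The output is listed in the same way and has $\|\varphi\|$ entries. Put
$$\Omega=\{\mathbf x:\psi_S(\mathbf x_S)\ne\mathbf 0\text{ for all }S\in\mathcal E\},\qquad \mathrm{OUT}=|\pi_F\Omega|.$$
This is the output measure of [8, 10], and $\|\varphi\|\le\mathrm{OUT}$. Equality holds if there are no product aggregates and all operations take nonzero arguments to nonzero values. The latter holds for the Boolean, counting, tropical and max-product semirings.

Throughout, the query is fixed. Semiring operations and zero tests have unit cost, and $\tilde O$ hides factors polylogarithmic in $N$.

### 1.4 Paper organization

Sections 2–4 cover our contributions, related work and notation. Section 5 defines probe width, and Section 6 gives the algorithm. Section 7 compares probe width with earlier exponents. Section 8 settles Example 1.1.

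## 2 Summary of contributions

### 2.1 Conceptual contribution

Probe width is the value of a game. A player asks, adaptively, for the sizes of projections of the data, and then chooses an elimination order. Two rules govern the game.

- If the aggregate is not idempotent, every set asked about becomes a hyperedge. This prevents double counting.
- The answers must be compatible with the output size. Any tree decomposition that can be materialized within the time budget exhibits real answers, and there cannot be more than OUT of them.

### 2.2 Algorithmic contribution

Our main result, Theorem 6.1, turns any winning strategy into a deterministic algorithm. The algorithm exploits the bound on OUT without being given any part of the output.

### 2.3 Main technical contributions

Two obstacles have to be overcome. First, the statistics of a subinstance are local, whereas OUT is global. Lemma 6.3 connects them by constructing a random full solution with nearly those statistics.

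Second, partitioning on a new set changes the statistics of the sets probed earlier, although those probes cannot be withdrawn. Lemma 6.4 handles this by returning the offending tuples to the earlier probe.

### 2.4 Highlights of our corollaries

| Queries | Earlier exponent | Our exponent (plus $\epsilon$) |
|---|---|---|
| Any FAQ | $\mathsf{faqw}$ [1] | $\mathsf{prw}\le\mathsf{faqw}$ |
| Single semiring | $\#\mathsf{subw}$ [3] | $\mathsf{prw}\le\#\mathsf{subw}$, sometimes strictly |
| Single idempotent semiring | $\mathsf{subw}$ [4] | $\mathsf{prw}\le\mathsf{subw}$, sometimes strictly |
| Single semiring, via a decomposition | $w+(1-1/\kappa)\theta$ [10] | at most this, sometimes strictly less |
| Example 1.2 | $k+1$ | $1+\theta$ |
| 4-cycle, two opposite vertices free | $\ge\min\{2,\frac{3+\theta}2\}$ | $\max\{\frac32,\frac{4+\theta}3\}$ |
| Example 1.1, $\theta\le k$ | $\ge\frac{k+\theta}2$ | $\max\{\frac k2+\frac\theta k,\ 1+\frac{k-1}k\theta\}$ |

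*Table 1.* Exponents of $N$ when $\mathrm{OUT}\le N^\theta$, excluding the additive output term. The parameters $w,\kappa$ are explained in Section 3.2. In the last three rows, "earlier" refers to the bounds in the first four rows.

## 3 Related work

### 3.1 Width parameters

Queries with several aggregates were studied in [1] and by Joglekar, Puttagunta and Ré [12], with bounds of fractional hypertree width type. We take from these works the elimination of product variables and the treatment of one group of equal aggregates at a time.

Marx [14] introduced submodular width and the decomposition into uniform subinstances. PANDA [4] attains that width as an exponent, and Guanaco [2] does so up to $\epsilon$ by uniformization. The first half of the proof of Lemma 6.3 is a variant of [2, 14] that also bounds degrees from below.

For non-idempotent aggregates, #PANDA [3] partitions only on subsets of hyperedges. Bringmann and Gorbachev [6, 7] partition on other tuples as well, in algorithms for particular patterns, and note that such a tuple must then lie in a bag. This *hyper-degree splitting* is the source of our first rule. They also exhibit a pattern that a specialized algorithm counts below its sharp submodular width [7].

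### 3.2 Output-sensitive evaluation

The idea that large degrees force many answers appears in Amossen and Pagh [5] and in Deep et al. [8]. Hu [10] evaluates acyclic single-semiring queries in time $O(N\cdot\mathrm{OUT}^{1-1/\kappa}+\mathrm{OUT})$ and proves this optimal for semiring algorithms. Here $\kappa$ is the free-connex fractional hypertree width. For a cyclic query, one can apply her algorithm to the bags of a decomposition of fractional width $w$. This takes time $\tilde O(N^w\mathrm{OUT}^{1-1/\kappa}+\mathrm{OUT})$, with $\kappa$ now measured on the hypergraph of bags.

Fan, Koutris and Zhao [9] characterize circuit size by an entropic width. A recent preprint [15] extends this to an output-aware width and gives a matching algorithm for paths with a separate size bound on each relation. Our Lemma 8.2 is a lower bound of this kind, proved by the parse-tree method of [9, 11]; we claim no novelty for the method. We do not consider algorithms based on fast matrix multiplication.

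## 4 Preliminaries

### 4.1 Polymatroids

A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R_+$ with $h(\emptyset)=0$. We write $h(A\mid B)=h(A\cup B)-h(B)$ and omit braces around small sets. A set function is *edge-dominated* if $h(S)\le1$ for all $S\in\mathcal E$.

Shearer's inequality states that $h(U)\le\sum_S\lambda_Sh(S)$ for every fractional cover $\lambda$ of $U$ by sets $S$. Hence an edge-dominated polymatroid satisfies $h(U)\le\rho^*(U)$, the fractional edge cover number of $U$ in $\mathcal H$.

A *face* is a subset of a hyperedge. An *$\mathcal E$-polymatroid* [3] is defined like a polymatroid, except that $h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)$ is required only when $X\cap Y$ is a face.

**Proposition 4.1.** *Let $\hat h$ be the pointwise supremum of a nonempty family of edge-dominated polymatroids that agree on all faces. Then $\hat h$ is an edge-dominated $\mathcal E$-polymatroid.*

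*Proof.* If $X\cap Y$ is a face, every member $h$ satisfies $h(X\cup Y)\le\hat h(X)+\hat h(Y)-\hat h(X\cap Y)$. The other conditions are immediate. ∎

### 4.2 Elimination and width parameters

To *eliminate* $v$ from a family of sets, let the *bag* $U_v$ be the union of the sets containing $v$, and replace those sets by $U_v-v$. Given a rooted tree decomposition of the family, we may eliminate variables bottom-up according to their topmost nodes. Every $U_v$ then lies in a bag of the decomposition, and variables of the root bag may be left uneliminated.

Let $\mathsf{EVO}(\varphi)$ be the set of orderings that start with $F$ and give an expression equivalent to $\varphi$. The bags of such an ordering arise by eliminating its variables from last to first. A product variable is only deleted from all sets, and has no bag. The width $\mathsf{faqw}(\varphi)$ is the minimum over $\mathsf{EVO}(\varphi)$ of $\max_v\rho^*(U_v)$ [1].

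A tree decomposition is *free-connex* if $F$ is the union of the bags of a connected, possibly empty, subtree. Bottom-up elimination towards that subtree removes the bound variables first. Define
$$\mathsf{subw}(\varphi)=\sup_h\ \min_{\text{free-connex }(T,\chi)}\ \max_{t}h(\chi(t)),$$
where $h$ ranges over edge-dominated polymatroids. The sharp submodular width $\#\mathsf{subw}(\varphi)$ is the same supremum over edge-dominated $\mathcal E$-polymatroids.

### 4.3 Triangulations

A *triangulation* is a chordal graph on $V$ in which every hyperedge is a clique. A polymatroid $g$ is *Markov* for a graph $G$ if $g(A\mid B\cup Z)=g(A\mid Z)$ whenever every path from $A$ to $B$ meets $Z$. We use three standard facts.

1. If a distribution is a product of functions of cliques of $G$, its entropy function is Markov for $G$ [13].
2. If $G_0\subseteq G_1$ are chordal graphs on $V$, one can pass from $G_0$ to $G_1$ through chordal graphs, adding one edge at a time [16].
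3. Pairwise intersecting subtrees of a tree have a common node (the Helly property).

## 5 Probe width

### 5.1 The definition

Fix a budget $b>1$ and an output exponent $\theta\in[0,\infty]$. A triangulation is *cheap* for a set function $h$ if $h(K)<b$ for all its cliques $K$.

**Definition 5.1** (Plausibility). A *lift* of $h$ along a triangulation $G$ is a polymatroid $g$ that is Markov for $G$, equals $h$ on the cliques of $G$, and has $g(F)\le\theta$. An edge-dominated polymatroid is *plausible* if it has a lift along every triangulation that is cheap for it.

**Definition 5.2** (Blocks). Fix $\sigma\in\mathsf{EVO}(\varphi)$. Cut its bound variables into maximal runs with equal aggregates, and process the runs from the innermost outwards.

- For a product run, delete its variables from all current hyperedges.
- For a semiring run, the *blocks* are the connected components of the current hypergraph restricted to the run. For a block $C$, let $\mathcal E_C$ consist of the current hyperedges meeting $C$, and put $\partial C=\bigcup\mathcal E_C-C$. Replace $\mathcal E_C$ by the hyperedge $\partial C$.

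The last block is $F$, and $\mathcal E_F$ consists of the remaining hyperedges. A block is *lax* if it is $F$ or has an idempotent aggregate. Otherwise it is *strict*.

**Definition 5.3** (The game on a block $C$). Initially $\mathcal X=\emptyset$. The player repeatedly *probes* a new set $X\subseteq V$, and an adversary answers with a number. If $C$ is strict, then $X$ must lie in $C\cup\partial C$, and $X$ is added to $\mathcal X$.

At some point the player stops and chooses an order for eliminating $C$ from $\mathcal E_C\cup\mathcal X$. The player wins if $h(U_v)<b$ for every $v\in C$ and every plausible $h$ whose values on the probes are the answers given.

The *probe width* $\mathsf{prw}(\varphi,\theta)$ is the infimum of the budgets $b>1$ for which, under some $\sigma\in\mathsf{EVO}(\varphi)$, the player has a winning strategy on every block.

Raising $b$ or lowering $\theta$ only helps the player. To verify a strategy, we may assume that the answers come from a plausible $h$.

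### 5.2 Warm-up

**Example 5.4.** Consider a single-semiring query on the cycle $a,y,c,z$ with $F=\{a,c\}$. We claim that
$$\mathsf{prw}(\varphi,\theta)\le\max\{3/2,\ (4+\theta)/3\}.$$
Let $b$ exceed this value. The player makes no probes, and all bags lie in $acy$ or $acz$. Suppose a plausible $h$ has, say, $h(acy)\ge b$. Submodularity gives $h(y)\le2-b$ and $h(a)\ge b-1$. Hence $h(ayz),h(cyz)\le3-b<b$, so the triangulation with chord $yz$ is cheap. Its lift $g$ gives
$$\theta\ge g(a)+g(c\mid ayz)=h(a)+h(c\mid yz).$$
Therefore $b\le h(ayz)+h(c\mid yz)\le(3-b)+\theta-(b-1)$, a contradiction.

The next lemma applies plausibility repeatedly.

**Lemma 5.5** (Transfer). *Let $h$ be plausible, and let $G_0\subseteq G_1$ be triangulations with $G_0$ cheap for $h$. Suppose $G_1$ is cheap for every polymatroid $g$ that is Markov for $G_1$, equals $h$ on the cliques of $G_0$, and has $g(F)\le\theta$. Then $G_1$ is cheap for $h$.*

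*Proof.* Add the edges one at a time through chordal graphs. Suppose the current graph $G$ is cheap for $h$, and the next edge is $uv$. Let $Z$ be the common neighborhood of $u$ and $v$ in $G$. Since $G$ is chordal, $Z$ is a clique. It also separates $u$ from $v$ in $G$, since a shortest path avoiding $Z$ would form a chordless cycle of length at least four with $uv$.

Every new clique lies in $K=Z\cup\{u,v\}$. A lift $g$ along $G$ is also Markov for $G_1$, so $g(K)<b$. Thus
$$h(K)\le h(Z\cup u)+h(Z\cup v)-h(Z)=g(K)<b.\qquad∎$$

## 6 The algorithm

**Theorem 6.1.** *Fix an FAQ $\varphi$, an exponent $\theta\in[0,\infty]$ and $\epsilon>0$. There is a deterministic algorithm that evaluates $\varphi$, on all inputs with $\mathrm{OUT}\le N^\theta$, in time*
$$\tilde O\bigl(N^{\mathsf{prw}(\varphi,\theta)+\epsilon}+\mathrm{OUT}\bigr).$$
*If $\otimes$ has no zero divisors, the additive term $\mathrm{OUT}$ can be replaced by $\|\varphi\|$.*

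Fix a rational $b<\mathsf{prw}(\varphi,\theta)+\epsilon/2$ and an ordering $\sigma$ for which the player wins on every block. Assume $\mathrm{OUT}\le N^\theta$. Since $N$ is only an upper bound, we may take it to exceed any fixed constant.

### 6.1 Tolerating errors

For $\eta\ge0$, let $\mathcal P_\eta$ consist of the monotone edge-dominated functions $h:2^V\to[0,b]$ with $h(\emptyset)=0$ such that:

- every submodular inequality holds up to an additive $\eta$;
- for every triangulation $G$ cheap for $h$, some polymatroid $g$ is Markov for $G$, is within $\eta$ of $h$ on the cliques of $G$, and has $g(F)\le\theta$.

In the *$\eta$-game*, answers lie in $[0,b]$. The player must ensure $h(U_v)<b$ for every $h\in\mathcal P_\eta$ that is within $\eta$ of all answers.

**Lemma 6.2.** *For some $\eta>0$, the player wins the $\eta$-game on every block.*

*Proof.* Suppose $h_i\in\mathcal P_{\eta_i}$, $h_i\to h$ and $\eta_i\to\eta$. A triangulation cheap for $h$ is eventually cheap for $h_i$. The corresponding $g_i$ are bounded, because singletons are cliques, so they have a convergent subsequence. Hence $h\in\mathcal P_\eta$.

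For a sequence $\mathbf X$ of $m$ probes, let $W_\eta(\mathbf X)\subseteq[0,b]^m$ be the set of answer vectors from which the adversary wins. It is an intersection of finitely many sets, one for each possible move. For an elimination order, this is the set of vectors for which a violating $h$ exists. For a further probe $X$, it is the projection of $W_\eta(\mathbf XX)$.

Projections commute with decreasing intersections of compact sets. By the first paragraph and backward induction on $m\le2^n$, the sets $W_\eta(\mathbf X)$ are therefore compact, shrink as $\eta$ decreases, and satisfy $\bigcap_{\eta>0}W_\eta(\mathbf X)=W_0(\mathbf X)$.

Members of $\mathcal P_0$ are plausible, so $W_0$ is empty at the initial position. By compactness, so is $W_\eta$ for all small $\eta>0$. ∎

Fix such a rational $\eta$, and a rational $\delta$ with $0<\delta\le\min\{\eta/(2n),\epsilon/2\}$.

### 6.2 Covering the solutions by uniform pieces

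A *state* consists of a downward-closed family $\mathcal S\subseteq2^V$ and a table $P_X$ on each $X\in\mathcal S$. It *contains* an assignment $\mathbf x$ if $\mathbf x_X\in P_X$ for all $X\in\mathcal S$. States with an empty table are always discarded. The *profile* of a state is
$$h(X)=\begin{cases}\min\{b,\log_N|P_X|\}&X\in\mathcal S,\\ b&X\notin\mathcal S.\end{cases}$$

**Lemma 6.3.** *Suppose we are given the supports of the input factors and $O(1)$ extra tables of size at most $N^b$. In time $\tilde O(N^{b+\delta})$ we can compute $O(1)$ states, called pieces, such that:*

1. *every $\mathbf x\in\Omega$ that satisfies the extra tables is contained in a piece;*
2. *for every given table, on a set $X$ say, each piece has $X\in\mathcal S$ and $P_X$ contained in that table;*
3. *the profile of each piece belongs to $\mathcal P_\eta$.*

*Proof.* **Construction.** Start with the downward closure of the given scopes. Let $P_X$ be the intersection of the projections of the given tables whose scopes contain $X$.

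To process a state, record $p_X=|P_X|$ and put $\Delta=N^{\delta/2}$. Apply the following rules to pairs $X\subsetneq Y$ in $\mathcal S$ until none applies.

- Delete a tuple of $P_Y$ whose projection is not in $P_X$.
- If a tuple of $P_X$ has more than $\Delta p_Y/p_X$ extensions in $P_Y$, move it to a table $\mathrm{Hi}_{XY}$.
- If a tuple of $P_X$ has fewer than $p_Y/(\Delta p_X)$ extensions in $P_Y$, delete it and move those extensions to a table $\mathrm{Lo}_{XY}$.

With counters and search trees this takes near-linear time. We have $|\mathrm{Hi}_{XY}|\le p_X/\Delta$ and $|\mathrm{Lo}_{XY}|\le p_Y/\Delta$.

For each pair, recurse on two copies of the state as it was before cleaning. In one, $P_X$ is replaced by $\mathrm{Hi}_{XY}$. In the other, $P_Y$ is replaced by $\mathrm{Lo}_{XY}$. Every assignment lost during cleaning lies in one of these copies, because the first removal of one of its projections is due to the second or third rule.

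The cleaned state satisfies the following for all $X\subseteq Y$ in $\mathcal S$:
$$\pi_XP_Y=P_X,\ \text{ and each tuple of }P_X\text{ has between }N^{-\delta}\tfrac{|P_Y|}{|P_X|}\text{ and }N^{\delta}\tfrac{|P_Y|}{|P_X|}\text{ extensions in }P_Y.\tag{1}$$
Suppose some $X,Y\in\mathcal S$ have $X\cup Y\notin\mathcal S$ and $|P_X||P_Y|/|P_{X\cap Y}|\le N^b$. Then add $P_X\bowtie P_Y$ and its projections onto the missing subsets, and recurse. By (1), the join has at most $N^{b+\delta}$ tuples. If there is no such pair, output the cleaned state as a piece.

Consider $\sum_{X\subseteq V}\log_N|P_X|$, counting $b+2\delta$ for a missing table. This sum is nonnegative and drops by at least $\delta/2$ in each recursive call. The recursion thus has constant depth and branching. This proves the time bound and items 1 and 2.

**Submodularity.** The profile $h$ of a piece is monotone and edge-dominated. If $h(X)=b$ or $h(Y)=b$, the submodular inequality for $X,Y$ follows from monotonicity. Otherwise put $u=h(X)+h(Y)-h(X\cap Y)$. If $u\ge b$, there is nothing to prove. If $u<b$, then $X\cup Y\in\mathcal S$ and $P_{X\cup Y}\subseteq P_X\bowtie P_Y$. Hence $h(X\cup Y)\le u+\delta$.

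**Lifts.** Let $G$ be cheap for $h$, so that all its cliques belong to $\mathcal S$. Order $V$ as $v_1,\dots,v_n$ so that the earlier neighbors $Z_i$ of each $v_i$ form a clique, and put $K_i=Z_i\cup v_i$. Sample $\mathbf x$ by successively choosing a uniformly random extension of $\mathbf x_{Z_i}$ in $P_{K_i}$.

We show by induction on $i$ that, for each clique $K\subseteq\{v_1,\dots,v_i\}$, we have $\mathbf x_K\in P_K$ and each value has probability at most $N^{2i\delta}/|P_K|$. We may assume $v_i\in K$, so $K\subseteq K_i$. By the hypothesis for $Z_i$ and the lower bound in (1), each value of $\mathbf x_{K_i}$ has probability at most $N^{(2i-1)\delta}/|P_{K_i}|$. The upper bound in (1) now gives the claim for $K$.

Let $g$ be the entropy function of $\mathbf x$ in base $N$. Then $h(K)-2n\delta\le g(K)\le h(K)$ on cliques. The distribution factorizes over the $K_i$, so $g$ is Markov for $G$. Every hyperedge is a clique, so $\mathbf x\in\Omega$. Therefore $g(F)\le\log_N\mathrm{OUT}\le\theta$. ∎

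### 6.3 From a strategy to a partition

The pieces may overlap, and they impose constraints on sets that no bag covers. We use them only to build a decision tree whose tests are the probes.

**Lemma 6.4.** *For each block $C$, in time $\tilde O(N^{b+\delta})$ we can build a decision tree of constant size with the following properties.*

1. *Each root-to-leaf path is a play of the $\eta$-game. A node with probe $X$ routes $\mathbf x$ to a child according to $\mathbf x_X$ alone, using $O(1)$ lookups.*
2. *Each leaf has a table $J_v$ of size $O(N^b)$ on each bag $U_v$ of its play.*
3. *If $\mathbf x\in\Omega$ is routed to a leaf, then $\mathbf x_{U_v}\in J_v$ for all tables of that leaf.*

*Proof.* Take the tree of a winning strategy, restricted to the answers $t_s=b-s\eta$ for $0\le s\le s^*=\lfloor b/\eta\rfloor$. At a node with probe $X$, keep tables $A_1,\dots,A_{s^*+1}$ on $X$, initially empty. Let $A_0$ stand for the set of all tuples, which is not stored.

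Traverse the tree depth-first, visiting children in order of increasing $s$. At a leaf, apply Lemma 6.3. The extra tables are the $A_s$ of those ancestors at which the path takes a child $s\ge1$. Treat each resulting piece, with profile $h$, as follows.

- If some ancestor, with probe $X$ and chosen child $s$, has $h(X)\le t_s-\eta$, add $P_X$ to that ancestor's table $A_{s+1}$.
- Otherwise, *keep* the piece.

For $s\ge1$, the table $A_s$ is complete before child $s$ is entered. It is a union of $O(1)$ tables of size at most $N^{t_s}$, so $|A_s|\le N^{t_s+\eta}\le N^b$. The table $A_{s^*+1}$ stays empty, since $t_{s^*}-\eta<0$.

A kept piece thus has $t_s-\eta<h(X)\le t_s+\eta$ at every ancestor. Its profile lies in $\mathcal P_\eta$ and the strategy wins, so $h(U_v)<b$ for all $v\in C$. Let $J_v$ be the union of the tables $P_{U_v}$ of the pieces kept at this leaf.

Route $\mathbf x$ to the least $s$ with $\mathbf x_X\notin A_{s+1}$. Then $\mathbf x_X\in A_s$. Hence $\mathbf x\in\Omega$ satisfies the extra tables of the leaf it reaches, and lies in one of that leaf's pieces. This piece was kept, since otherwise $\mathbf x_X\in A_{s+1}$ at some ancestor. ∎

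### 6.4 Evaluation and analysis

*Proof of Theorem 6.1.* Build the trees of all blocks from the input supports. Then process the runs from the innermost outwards. We maintain factors of size $O(N^b)$ on the current hyperedges, with two invariants.

- **(I1)** Their product is the function obtained by aggregating out the variables processed so far.
- **(I2)** Every assignment on which all current factors are nonzero extends to a member of $\Omega$.

**Product variables.** For a product variable $v$, replace every factor $\psi$ by $\bigotimes_{x_v}\psi$, as in [1]. If $\psi$ does not involve $v$, this is a pointwise power, computed by repeated squaring. (We may assume that $v$ has at most $N$ values, since otherwise $\varphi\equiv\mathbf 0$.) Sizes do not grow and (I1) holds. A nonzero product has no zero term, so (I2) holds.

**Semiring blocks.** Equal aggregates commute, so the blocks of a run can be processed in turn. For a block $C$, let $\Psi$ be the product of the current factors meeting $C$, and $\Psi'$ the product of the others.

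For a leaf $\ell$, let $I_\ell$ be the product of the $\mathbf 0/\mathbf 1$ indicators of its tables $J_v$. If $C$ is strict, include also the indicators of the routing decisions on the path to $\ell$. Replace the factors meeting $C$ by
$$\psi_{\partial C}=\bigoplus_\ell\ \bigoplus_{\mathbf x_C}\ \Psi\otimes I_\ell .$$
Wherever $\Psi\otimes\Psi'\ne\mathbf 0$, (I2) and Lemma 6.4 show that $I_\ell=\mathbf 1$ for at least one leaf. If $C$ is strict, there is exactly one such leaf. Otherwise $\oplus$ is idempotent. In both cases $\bigoplus_\ell I_\ell=\mathbf 1$ there, so
$$\psi_{\partial C}\otimes\Psi'=\bigoplus_{\mathbf x_C}\Psi\otimes\Psi'.$$
This proves (I1). If $\psi_{\partial C}\neq\mathbf 0$, then $\Psi\ne\mathbf 0$ for some $\mathbf x_C$, which proves (I2).

To compute the term of $\ell$, eliminate $C$ in that leaf's order. To eliminate $v$, scan $J_v$, look up the remaining factors and routing indicators involving $v$, multiply them, and aggregate over $x_v$. Their scopes lie in $U_v$ by Definition 5.3. Since $C$ is connected, the process ends with one table on $\partial C$, to which the remaining routing indicators are applied. The cost is $\tilde O(N^b)$.

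**Free variables.** If a factor with empty scope is zero, output nothing. Otherwise, at each leaf of the tree for $F$, filter every $J_v$ by the current factors whose scopes lie in $U_v$. The bags form an acyclic hypergraph, so Yannakakis' algorithm [17] lists the join of the filtered tables in time near-linear in its input and output.

By (I2) and Lemma 6.4, the union of these $O(1)$ lists is exactly the set of assignments on which all current factors are nonzero. Remove duplicates, compute each value by lookups, and output the nonzero ones. By (I2) the set has at most OUT members. Without zero divisors it has exactly $\|\varphi\|$. ∎

**Remark 6.5.** The exponent $\theta$ need not be known. The promise on OUT is used only to ensure that kept pieces have $h(U_v)<b$, which the algorithm can check. Trying $\theta=0,\epsilon,2\epsilon,\dots$ gives the exponent $\mathsf{prw}(\varphi,\log_N\max\{1,\mathrm{OUT}\}+\epsilon)+\epsilon$.

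## 7 Bounding the probe width

### 7.1 Queries with several aggregates

For finite $\theta$, let $\rho^*_\theta(U)$ be the minimum cost of a fractional cover of $U$ by the hyperedges, at cost $1$ each, and the set $F$, at cost $\theta$.

**Theorem 7.1.** *Every FAQ satisfies $\mathsf{prw}(\varphi,\theta)\le\mathsf{faqw}(\varphi)$.*

*Suppose also that $\varphi$ has no product aggregates and $\theta<\infty$. Let $\sigma\in\mathsf{EVO}(\varphi)$, let $G_\sigma$ be the triangulation obtained by making its bags cliques, and let $G_0\subseteq G_\sigma$ be any triangulation. Then*
$$\mathsf{prw}(\varphi,\theta)\le\max\Bigl\{\max_{K\text{ a clique of }G_0}\rho^*(K),\ \max_v\rho^*_\theta(U_v)\Bigr\}.$$

*Proof.* The player makes no probes and follows the given ordering. The first claim follows from $h(U_v)\le\rho^*(U_v)$. For the second, let $b$ exceed the right side, so that $G_0$ is cheap. Any $g$ as in Lemma 5.5 is edge-dominated and has $g(F)\le\theta$. Shearer's inequality gives $g(U_v)\le\rho_\theta^*(U_v)<b$, so $G_\sigma$ is cheap for $h$. ∎

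If the primal graph of $\mathcal H$ is chordal, it can serve as $G_0$ for every $\sigma$, and the first term is the fractional hypertree width. Beyond that cost, the output acts as one more input factor in the InsideOut bound. In Example 1.2, the sets $\{y,z\}$ and $F$ cover all variables, which gives the exponent $1+\theta$.

### 7.2 Queries over a single semiring

**Theorem 7.2.** *Let $\varphi$ be a single-semiring query.*

1. *We have $\mathsf{prw}(\varphi,\theta)\le\#\mathsf{subw}(\varphi)$. If the aggregate is idempotent, then $\mathsf{prw}(\varphi,\theta)\le\mathsf{subw}(\varphi)$.*
2. *Let $(T,\chi)$ be a tree decomposition with $\rho^*(\chi(t))\le w$ for all $t$, and let $G_0$ be the graph obtained by making its bags cliques. Suppose the neighborhood of each component of $G_0-F$ is covered by $\kappa\ge1$ bags. Then $\mathsf{prw}(\varphi,\theta)\le w+(1-1/\kappa)\theta$ for finite $\theta$.*

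The parameter $\kappa$ of Section 3.2 meets the hypothesis of item 2. Indeed, each such neighborhood lies in a bag of every free-connex decomposition of $G_0$, and fractional and integral cover numbers coincide in acyclic hypergraphs.

*Proof.* (1) On a lax block, probe every set, and use a free-connex decomposition that is optimal for the revealed $h$.

On a strict block $C$, put $W=C\cup\partial C$ and probe all faces contained in $W$. These probes change no bag. Apply Proposition 4.1 to the functions $X\mapsto h(X\cap W)$, where $h$ ranges over the plausible polymatroids matching the answers. Use a free-connex decomposition that is optimal for the resulting $\hat h$. Every bag of the block then has $h(U_v)\le\hat h(U_v)\le\#\mathsf{subw}(\varphi)$.

(2) Let $b>w+(1-1/\kappa)\theta$ and let $h$ be plausible. Consider any $U=A_1\cup\dots\cup A_\kappa\subseteq F$, where each $A_i$ lies in a bag and $h(A_1)$ is largest. Root $T$ at a bag containing $A_1$. Let $U(t)$ consist of the variables of $U$ that occur in the subtree of $t$. We claim that
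$$h(\chi(t)\cup U(t))<b\quad\text{for all }t.\tag{2}$$
If $h(A_1)\le\theta/\kappa$, this follows from $U(t)\cap A_1\subseteq\chi(t)$ and subadditivity.

Otherwise, enlarge the bags to $\chi(t)\cup U(t)$ one at a time, children before parents. Each step leaves a tree decomposition. Just after $t$ is enlarged, $\chi(t)$ separates $U(t)$ from $A_1$. Hence any $g$ as in Lemma 5.5 for this step satisfies
$$g(U(t)\mid\chi(t))=g(U(t)\mid\chi(t)\cup A_1)\le\theta-h(A_1)<(1-1/\kappa)\theta.$$
Since $g(\chi(t))\le w$, the lemma proves (2) by induction.

For a bound block $C$, the set $U=\partial C$ lies in the neighborhood of a component of $G_0-F$, so it has the required form. Probe its parts $A_i$, which changes no bag. The enlarged decomposition has $\partial C$ in its root, so bottom-up elimination wins.

For the block $F$, take each component $D$ of $G_0-F$ and contract the subtree of bags meeting $D$. These subtrees are disjoint. Give the contracted node the neighborhood of $D$ as its bag. The result is a tree decomposition of $\mathcal E_F$. Each new bag has $h$-value below $b$, by (2) at the root, and each old bag has value at most $w$. ∎

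### 7.3 A strict gap without free variables

Let $H_k$ consist of a path $s=p_0,p_1,\dots,p_{5k+2}=t$ and a set $M$ of $2k$ further vertices, each adjacent to $s$ and $t$. These patterns are among those treated in [6]. We use them to separate the two general bounds.

**Theorem 7.3.** *For $k\ge3$, the single-semiring query $\varphi$ on $H_k$ with $F=\emptyset$ satisfies*
$$\mathsf{prw}(\varphi,\infty)\le2-\frac1{9k+1},\qquad\#\mathsf{subw}(\varphi)\ge2-\frac2{k^2+1}.$$
*In particular, $\mathsf{prw}(\varphi,\infty)<\#\mathsf{subw}(\varphi)$ for $k\ge19$.*

*Proof.* **Upper bound.** Put $d=1/(9k+1)$ and probe all singletons. If $h(s)\le1-d$, add $s$ to every edge of the tree $H_k-s$. This gives a decomposition with bags of value at most $2-d$. The same applies to $t$.

Otherwise $h(M\cup s),h(M\cup t)\le1+(2k-1)d$. Probe $M$. If $h(M)\le1-d$, add $M$ to every edge of the path. If not, submodularity gives $h(M\cup st)\le1+(4k-1)d$.

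In that case, let $j$ be the first index with $h(p_j)\le1-d$, or let $j=5k+1$ if there is none. Then $h(p_i\mid p_{i-1})\le d$ for $1\le i\le j$. So the bag $M\cup\{t,p_0,\dots,p_j\}$ has value at most $1+9kd=2-d$. The bags $\{p_j,p_i,p_{i+1}\}$ for $j<i\le5k+1$ complete the decomposition, and also have value at most $2-d$. In every case, each probe lies in a bag.

**Lower bound.** We label vertices by sets of points. Take disjoint sets $Q=\{q_1,\dots,q_k\}$, $Z=\{z_1,\dots,z_k\}$, $R=\{r_m:m\in M\}$, and $L_1,\dots,L_{4k-2}$ with $|L_i|=k$. Let $\Lambda$ and $\Lambda'$ be the unions of the first $k-1$ and the last $k-1$ sets $L_i$. The $5k+3$ path vertices receive, in order, the labels
$$\begin{aligned}
&\Lambda\cup\{q_i:i>j\}\cup\{z_i:i\le j\}&&(j=0,\dots,k),\\
&Z\cup L_j\cup\dots\cup L_{j+k-3}&&(j=1,\dots,3k+1),\\
&\Lambda'\cup\{q_i:i\le j\}\cup\{z_i:i>j\}&&(j=0,\dots,k).
\end{aligned}$$
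Each $m\in M$ receives $Q\cup\{r_m\}$.

A second labeling is obtained by identifying $\Lambda'$ with $\Lambda$ and relabeling $M$. Each $m$ now receives $r_m$ and $k$ points of $\Lambda\cup Q$, chosen so that $M$ covers $\Lambda\cup Q$.

Let $h_i(X)$ be the number of points seen by $X$ in labeling $i$, divided by $k^2+1$. These are edge-dominated polymatroids that agree on vertices and edges. By Proposition 4.1, it suffices to find in every tree decomposition a bag that sees at least $2k^2$ points in one of the labelings.

Suppose first that some bag contains a vertex from the first row and a vertex from the third. In labeling 1, each of the $2k^2$ points of $\Lambda\cup\Lambda'\cup Q\cup Z$ occupies a connected set of vertices, and is therefore seen on a subtree. These subtrees intersect pairwise:

- $q_i$ and $z_j$ are seen by a common edge, in the first row if $i\ge j$ and in the third if $i\le j$;
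- $\Lambda$ and $\Lambda'$ are seen by the assumed bag;
- every other pair is seen by a single vertex.

The Helly property gives the required bag.

Otherwise, the subtrees of $s$ and $t$ are disjoint. Let $\Pi$ be the tree path joining them. Every bag on $\Pi$ contains $M$, and consecutive bags share a vertex $p_i$. Call a vertex *left* or *right* if its first label meets $\Lambda$ or $\Lambda'$, respectively.

If a bag on $\Pi$ contains a vertex $p_i$ of neither kind, it sees at least $(k^2+2k)+(k^2-k)$ points in labeling 2. If there is no such bag, the last bag on $\Pi$ containing a left vertex also contains a right vertex. One of the two is from the second row. In labeling 1, this bag sees $Q$, $R$, $Z$ and at least $2(k-2)$ distinct sets $L_i$. That is $2k^2$ points. ∎

## 8 An output-optimal bound for a family of cyclic queries

For $2\le r\le k$, define
$$\varphi_{k,r}(a_1,\dots,a_k)=\bigoplus_{y_1,\dots,y_k}\ \bigotimes_{S\subseteq[k],\,|S|=r}\psi_S(\mathbf y_S)\otimes\bigotimes_{i\in[k]}\psi_i(y_i,a_i).$$
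The query is cyclic for $r<k$, and $r=2$ is Example 1.1.

A *semiring circuit* for given supports has the nonzero input entries as indeterminates, and binary $\oplus$ and $\otimes$ gates. For each tuple of $\pi_F\Omega$, it has a gate that produces exactly the set of monomials of that output entry. We ignore multiplicities, so lower bounds also cover circuits that exploit idempotence. Inputs count towards the size.

**Theorem 8.1.** *Let $0\le\theta\le k$ and*
$$e=\max\{k/r+\theta/k,\ \ 1+(1-1/k)\theta\}.$$
*Over every commutative semiring, $\varphi_{k,r}$ can be evaluated in time $O(N^{e+\epsilon})$ when $\mathrm{OUT}\le N^\theta$. There are supports with $\mathrm{OUT}\le N^\theta$ for which every semiring circuit has size at least a constant times $N^e$.*

For comparison, take $r=2$. Every free-connex decomposition has a bag containing the independent set $F$, so $\mathsf{faqw}$, $\#\mathsf{subw}$ and $\mathsf{subw}$ are at least $k$. In Section 3.2, every decomposition has $w\ge k/2$, and $\kappa=1$ forces $w\ge k$. All these exponents are thus at least $(k+\theta)/2$. This exceeds $e$ whenever $k\ge3$ and $0<\theta<k$.

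### 8.1 The upper bound

Let $b>e$. Since $\theta\le e$, it suffices to win the games.

The player renumbers the pairs $(y_i,a_i)$, from $k$ down to $1$. Write $Y_j=\{y_j,\dots,y_k\}$, with $Y_{k+1}=\emptyset$. At step $j$, probe $Y_{j+1}$, and $Y_{j+1}\cup a_i$ for every unnumbered pair. Give the number $j$ to a pair maximizing $h(a_i\mid Y_{j+1})$, and call the maximum $\gamma_j$. Submodularity gives $\gamma_1\le\dots\le\gamma_k$.

Now eliminate $y_1,\dots,y_k$ in this order. With the probes included, the bag of $y_j$ lies in $B_j=\{a_1,\dots,a_j\}\cup Y_j$. The bags of the free block lie in $B_k$. So we must show that $h(B_j)<b$ for all $j$.

Shearer's inequality gives $h(Y_j)\le\max\{1,(k-j+1)/r\}$. This bound is convex in $j$, so checking the two endpoints shows that
$$h(Y_j)+j\theta/k\le e\qquad(1\le j\le k-1).\tag{3}$$

We pass through two sequences of triangulations. In $D_j$, the set $Y_1$ is a clique, and $a_i$ has neighborhood $Y_i$ for $i\ge j$ and $\{y_i\}$ for $i<j$. The graph $G_j$ is $D_1$ with $B_1,\dots,B_j$ made into cliques. Each $D_j$ is a split graph. Each $G_j$ becomes an interval graph when the simplicial vertices $a_{j+1},\dots,a_k$ are removed. So all these graphs are chordal. Moreover $D_k$ is cheap and $G_1=D_1$.

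Let $1\le j<k$, and let $g$ be a lift along $D_{j+1}$ or $G_j$. For each $i\ge j$, all neighbors of $a_{i+1},\dots,a_k$ lie in $Y_{i+1}$. Apply the chain rule in the order $a_k,a_{k-1},\dots$, condition further on these separators, and use the Markov property. For every $A\subseteq\{a_1,\dots,a_j\}$ this gives
$$\theta\ge g(F)\ge g(A\mid Y_{j+1})+\sum_{i>j}\gamma_i.\tag{4}$$

**From $D_{j+1}$ to $D_j$.** Suppose $D_{j+1}$ is cheap, with lift $g$. Put $u=h(a_j\mid Y_j)$. Then $u\le\gamma_j$, and
$$u\le h(a_j\mid y_j)=g(a_j\mid Y_j)\le g(a_j\mid Y_{j+1}).$$
By (4), $u\le\theta/(k-j+1)\le j\theta/k$. By (3), the new clique $Y_j\cup a_j$ has value at most $e$. Hence $D_j$ is cheap.

**From $G_j$ to $G_{j+1}$.** Suppose $G_j$ is cheap. Put $p=h(a_1\dots a_j\mid Y_{j+1})$, a value shared by its lift. Then $p\le j\gamma_{j+1}$, and (4) gives $p+(k-j)\gamma_{j+1}\le\theta$. Together these imply
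$$p\le j\theta/k,\qquad p+\gamma_{j+1}\le(j+1)\theta/k.$$
If $j+1<k$, then $h(B_{j+1})\le h(Y_{j+1})+p+\gamma_{j+1}\le e$ by (3). If $j+1=k$, then $h(B_k)\le h(y_ka_k)+p\le e$. Hence $G_{j+1}$ is cheap.

By induction $G_k$ is cheap, as required. ∎

### 8.2 The lower bound

Give weights $z_i\ge0$ to connected vertex sets $C_i$ of $\mathcal H$, and put $g(X)=\sum_{i:\,C_i\cap X\ne\emptyset}z_i$.

**Lemma 8.2.** *Suppose $g$ is edge-dominated and $g(F)\le\theta$. Suppose also that every tree decomposition of $\mathcal E\cup\{F\}$ has a bag $B$ with $g(B)\ge\ell$. Then the single-semiring query on $\mathcal H$ has supports of size at most $N$, with $\mathrm{OUT}\le N^\theta$, on which every semiring circuit has size at least a constant times $N^\ell$.*

*Proof.* Introduce coordinates $c_i\in[\lfloor N^{z_i}\rfloor]$. A value of variable $v$ is a tuple $(c_i:v\in C_i)$, and each support consists of all consistent tuples. Since each $C_i$ is connected, the members of $\Omega$ correspond to the choices of all coordinates. The size bounds follow. Fixing the variables in a set $B$ leaves an $O(N^{-g(B)})$ fraction of $\Omega$.

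Multiply each output by a new indeterminate $\psi_F(\mathbf x_F)$ and sum the results. This at most triples the circuit size. The final monomials are the products of the entries selected by each $\mathbf x\in\Omega$. Discard gates that do not feed the final gate.

For each gate $q$, there is a monomial whose product with every monomial of $q$ is a final monomial. Hence all monomials of $q$ use the same set of factors. They also agree on the set $\partial_q$ of variables shared between these factors and the others.

Give an input gate its scope as a bag. Give a product gate with children $q_1,q_2$ the bag $\partial_{q_1}\cup\partial_{q_2}$. Each such gate fixes one assignment to its bag.

A derivation of the monomial of $\mathbf x$, with sum gates suppressed, is a binary tree whose leaves are the factors. A variable lies in exactly the bags of the subtree spanned by the leaves containing it. The tree is therefore a decomposition of $\mathcal E\cup\{F\}$. So $\mathbf x$ agrees with the assignment of some gate whose bag has value at least $\ell$. Each such gate accounts for an $O(N^{-\ell})$ fraction of $\Omega$. ∎

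*Proof of the lower bound in Theorem 8.1.* Put $\tau=\theta/k$ and give each $\{a_i\}$ weight $\tau$.

First give the connected set $Y_1$ weight $1-\tau$. By the Helly property, some bag contains $F$ and meets $Y_1$. Its value is $1+(k-1)\tau$.

If $\tau\le1/2$, we may instead give each $\{y_i\}$ weight $1/r$. By the Helly property, some bag contains $Y_1$ and meets $F$. Its value is at least $k/r+\tau$. If $\tau>1/2$, the first construction suffices, since then $1+(k-1)\tau\ge k/r+\tau$. ∎

## 9 Concluding remarks

Our bounds concern data complexity. Their constants grow rapidly with the query and with $1/\epsilon$, whereas InsideOut has polynomial overhead once an ordering is given. Running the two side by side avoids the factor $N^\epsilon$ when the widths coincide.

We have proved optimality only for the family of Section 8, and only for semiring circuits. We do not know whether the exponent in Example 5.4 is optimal, or how large the ratio of $\#\mathsf{subw}$ to probe width can be without free variables.
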